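# Two-Sided Moment Matching at Real Frequencies Can Always Be Made Stable and Convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sided moment matching from persistent sinusoidal experiments places all interpolation points on the imaginary axis, where the reduced-order model may be undefined, unstable or inaccurate. We show that a suitable choice of frequencies avoids all three failures. For every asymptotically stable single-input single-output system, and every order $\nu$ below its McMillan degree, there are $\nu$ distinct frequencies at which the two-sided model exists and is asymptotically stable. The frequencies are computed from the whole frequency response, together with a bound on the $H_\infty$ error. If the transfer function is analytic and bounded by $K$ outside a compact region of the open left half-plane, the error is at most $c\,K\nu\theta^\nu$, where $c$ and $\theta<1$ depend only on the region and not on the order of the system. A variant preserves strict positive realness.

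## 1. Introduction

Moment matching reduces a system by interpolating its transfer function. In the time-domain formulation of [2], moments are steady-state responses of interconnections with signal generators. With two generators, a model of order $\nu$ matches $2\nu$ moments [3], and Mao and Scarciotti [1] have shown how to estimate this model from input-output data. Their signals must persist, so the interpolation points are imaginary. The same model arises when the Loewner framework [4] is applied to frequency-response measurements.

Matching $2\nu$ moments uses every parameter of the model, leaving none to assign its poles. Accordingly, the existence of the model is an assumption in [1], and no guarantee is given on its stability or on its error between the interpolation points. Yet an unstable model does not converge to the steady states it was built to reproduce. The only remaining freedom is the choice of frequencies, and we ask whether it is enough.

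The known remedies do not answer this question. Stabilizing a model afterwards [5] gives up interpolation. Interpolation at spectral zeros preserves passivity [6–8], and $H_2$-optimal models are stable interpolants [9], but both use points off the imaginary axis. Rational interpolants are known to behave well for Markov functions [10], that is, for relaxation systems. For general functions, spurious poles can prevent uniform convergence of Padé approximants along every subsequence [11]. Convergent subsequences of multipoint approximants to entire functions are obtained in [12] under an additional "exact interpolation" hypothesis.

We prove that the freedom is enough for every asymptotically stable single-input single-output system.

- At every order there are frequencies for which the two-sided model exists, is stable and satisfies a computable $H_\infty$ error bound (Theorem 5).
- If the transfer function is analytic and bounded outside a compact region of the open left half-plane, this bound decays geometrically, uniformly in the order of the system (Theorem 8).

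The construction is a variant of Brune's synthesis [13], written with the chain-scattering matrices used in [14]. It is classical that Brune sections are lossless and that a truncated cascade interpolates at their frequencies. We alternate these sections with a rescaling centred at the high-frequency value, and we terminate the cascade so that every order is reached without cancellations. The convergence proof combines a reflection argument with Bode's sensitivity integral. To the best of our knowledge, neither theorem has appeared before.

Section 2 collects the tools. Section 3 gives the selection rule and the two theorems, and Section 4 works out an example.

**Notation.** $\iota$ is the imaginary unit, $\mathbb C_0$ the imaginary axis, $\mathbb C_{\ge0}$ the closed right half-plane and $\mathbb C_{<0}$ its complement. We write $\|f\|=\sup_{\mathbb C_0}|f|$. The class $\mathcal A$ consists of the functions that are analytic near $\mathbb C_{\ge0}\cup\{\infty\}$ and vanish at $\infty$. A function is *real* if $f(\bar s)=\overline{f(s)}$. Its McMillan degree is $\deg f$, which is $\infty$ if $f$ is not rational. *Stable* means asymptotically stable. For a $2\times2$ matrix $T$,
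$$T[x]=\frac{T_{11}x+T_{12}}{T_{21}x+T_{22}}.$$
Finally, $J=\operatorname{diag}(-1,1)$ and $\Delta(\rho)=\operatorname{diag}(\rho^{1/2},\rho^{-1/2})$, so that $\Delta(\rho)[x]=\rho x$.

## 2. Preliminaries

### 2.1. Two-Sided Moment Matching

Consider a real, minimal, stable, single-input single-output system of order $n$,
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
with transfer function $W$. Let $S$ and $Q$ be $\nu\times\nu$ matrices with simple imaginary eigenvalues and disjoint spectra. Let $(S,L)$ be observable and $(Q,R)$ controllable. Define $\Pi$ and $\Upsilon$ by
$$A\Pi+BL=\Pi S,\qquad Q\Upsilon=\Upsilon A+RC.\tag{2}$$
If $\Upsilon\Pi$ is invertible, the two-sided model of [1, 3] is
$$\dot\xi=(S-GL)\xi+Gu,\qquad y_r=C\Pi\xi,\qquad G=(\Upsilon\Pi)^{-1}\Upsilon B.\tag{3}$$

Apart from the statements about (3), we need only the following assumption, which also admits irrational transfer functions.

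**Assumption 1.** $W\in\mathcal A$ is real and $1\le\nu<\deg W$.

**Definition 1.** A set $\mathcal F$ of $\nu$ distinct positive frequencies is *admissible* if some real, strictly proper rational function $W_{\mathcal F}$ of degree exactly $\nu$, with no imaginary poles, agrees with $W$ at the $2\nu$ points $\pm\iota\mathcal F$.

The function $W_{\mathcal F}$ is unique, because the numerator of the difference of two such functions has $2\nu$ zeros and degree below $2\nu$. The next fact is standard [3, 4].

**Lemma 1.** Let $\mathcal F$ be admissible for system (1), and let the spectra of $S$ and $Q$ partition $\pm\iota\mathcal F$. Then $\Upsilon\Pi$ is invertible and (3) is a minimal realization of $W_{\mathcal F}$.

*Proof.* Let $(A_r,B_r,C_r)$ be a minimal realization of $W_{\mathcal F}$, and let $\Pi_r,\Upsilon_r$ solve the corresponding equations (2). In an eigenbasis of $S$, the columns of $\Pi_r$ are nonzero multiples of $(s_kI-A_r)^{-1}B_r$ for $\nu$ distinct points $s_k$. Hence $\Pi_r$ is invertible by controllability. Dually, so is $\Upsilon_r$.

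Interpolation gives $C\Pi=C_r\Pi_r$ and $\Upsilon B=\Upsilon_rB_r$. Thus $\Upsilon\Pi$ and $\Upsilon_r\Pi_r$ both solve $QX-XS=RC\Pi-\Upsilon BL$, and they coincide. It follows that $G=\Pi_r^{-1}B_r$ and $S-GL=\Pi_r^{-1}A_r\Pi_r$. ∎

For even $\nu$, each generator receives $\nu/2$ frequencies and all matrices can be taken real, as in [1]. For odd $\nu$, a conjugate pair must be split, and (3) is a complex realization of the real function $W_{\mathcal F}$.

Our construction first produces repeated or zero frequencies, which can then be separated. We say that a polynomial $\ell$ *divides* $f$ if $f/\ell$ is analytic on $\mathbb C_0$.

**Lemma 2.** Let $p,q$ be real coprime polynomials with $\deg p<\deg q=\nu$, where $q$ has no zeros in $\mathbb C_{\ge0}$. Suppose that $\ell(s)=\prod_{k=1}^\nu(s^2+x_k)$, with $x_k\ge0$, divides $qW-p$. Then, for all distinct positive $x_k'$ close enough to $x_k$, the set $\mathcal F=\{\sqrt{x_k'}\}$ is admissible and $W_{\mathcal F}$ is stable. Moreover, $\|W_{\mathcal F}-p/q\|\to0$ as $x'\to x$.

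*Proof.* Take $q$ monic. Divisibility means that the Hermite interpolation polynomial of $qW-p$ at the zeros of $\ell$ vanishes. This is a real linear system of $2\nu$ equations in the $2\nu$ free coefficients of $(p,q)$, and it depends continuously on $x$.

Let $(p_1,q_1)$, both of degree below $\nu$, solve the homogeneous system. Then $\ell$ divides $pq_1-p_1q$, which has degree below $2\nu$ and therefore vanishes. Coprimality gives $q_1=p_1=0$. Hence the system is nonsingular and its solution is continuous near $x$. Coprimality and stability persist under small perturbations. ∎

### 2.2. Brune Sections

The following reduction is classical [13, 14]. We prove it in the normalization that we need.

**Lemma 3.** Let $\psi\in\mathcal A$ with $\|\psi\|=1$, and let $\beta=\psi(\zeta)$ have modulus one at some $\zeta\in\mathbb C_0$. There are $\kappa>0$ and $\varphi\in\mathcal A$ such that
$$\psi=\Theta[\varphi],\qquad \Theta(s)=I+\frac{\kappa}{s-\zeta}\,vv^*J,\qquad v=(\beta,1)^\top,\tag{4}$$
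with $\|\varphi\|\le1$, $\deg\varphi=\deg\psi-1$ and $\varphi(\zeta)\ne\beta$. The vector $\Theta^{-1}(\psi,1)^\top$ is analytic and vanishes at $\zeta$. Moreover, $\det\Theta=1$ and
$$\Theta^*J\Theta\succeq J,\qquad \Theta J\Theta^*\succeq J\qquad\text{on }\mathbb C_{\ge0}\setminus\{\zeta\},\tag{5}$$
with equality on the imaginary axis.

*Proof.* The function $Z=(\beta+\psi)/(\beta-\psi)$ has nonnegative real part in the right half-plane, and $Z(\infty)=1$. Its pole at $\zeta$ is therefore simple, with a positive residue $2\kappa$. The function $Z_1=Z-2\kappa/(s-\zeta)$ again has nonnegative real part, and it is finite at $\zeta$. Then $\varphi=\beta(Z_1-1)/(Z_1+1)$ has the stated properties, and (4) follows by substitution.

Since $v^*Jv=0$, the determinant is one. The two differences in (5) are $2\operatorname{Re}\frac{\kappa}{s-\zeta}$ times $Jvv^*J$ and $vv^*$, respectively. Finally,
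$$\Theta^{-1}(\psi,1)^\top=(\psi,1)^\top-\frac{\kappa(1-\bar\beta\psi)}{s-\zeta}\,v,$$
and the scalar factor tends to one at $\zeta$. ∎

By (5), $\Theta(s)$ maps the closed unit disc into itself. For imaginary $s\neq\zeta$, it maps the open disc and the unit circle onto themselves.

Suppose now that $\psi$ is real and $|\psi(\iota\omega)|=1$. If $\omega=0$, then (4) is real. If $\omega>0$, then $|\varphi(-\iota\omega)|=1$, so Lemma 3 can be applied again at $-\iota\omega$.

The product $\Theta$ of these two factors is real. To see this, let $V$ have columns $(\psi,1)^\top$ and $(1,0)^\top$. Near $\zeta=\pm\iota\omega$,
$$\Theta^{-1}V=Y\operatorname{diag}\big(s-\zeta,(s-\zeta)^{-1}\big),$$
where $Y$ is analytic and $\det Y=-1$. The same holds for $\tilde\Theta(s)=\overline{\Theta(\bar s)}$. Hence $\Theta^{-1}\tilde\Theta$ is entire. It equals $I$ at infinity, so $\tilde\Theta=\Theta$.

In both cases we call the resulting matrix the *real section of $\psi$ at $\omega$*. Its *order* is one if $\omega=0$ and two otherwise.

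## 3. Stable Two-Sided Moment Matching by Peak Extraction

The selection rule normalizes the current remainder and removes a section at its highest peak frequency. There are finitely many peak frequencies, since the remainder is analytic on the extended axis and vanishes at infinity.

**Algorithm 1 (Selection of the frequencies).**

1. Set $\rho_0=\|W\|$, $\psi_0=W/\rho_0$, $m=0$ and $j=0$.
2. Let $\omega_{j+1}$ be the largest $\omega\ge0$ with $|\psi_j(\iota\omega)|=1$. If $m$ plus the order of the section at $\omega_{j+1}$ exceeds $\nu$, go to step 4.
3. Write $\psi_j=\Theta_{j+1}[\varphi_{j+1}]$, where $\Theta_{j+1}$ is that real section. Set $\rho_{j+1}=\|\varphi_{j+1}\|$ and $\psi_{j+1}=\varphi_{j+1}/\rho_{j+1}$. Add the order of the section to $m$, increase $j$ by one and return to step 2.
4. Return $\omega_1,\dots,\omega_j$ and $E_\nu=\rho_0\rho_1\cdots\rho_j$.

Under Assumption 1 every remainder has positive degree, so $0<\rho_i\le1$ for $i\ge1$. At termination $m\in\{\nu-1,\nu\}$. Write $E=E_\nu$, $\psi=\psi_j$ and
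$$T=\begin{bmatrix}a&b\\c&d\end{bmatrix}=\Delta(\rho_0)\Theta_1\Delta(\rho_1)\cdots\Theta_j\Delta(\rho_j).$$
Then $W=T[\psi]$, $\det T=1$ and $T(\infty)=\Delta(E)$.

Let $\lambda(s)=\prod(s-\zeta)$, the product being over the $m$ elementary factors (4) in $T$. Then $M=\lambda T$ is a real polynomial matrix of degree $m$, with $\det M=\lambda^2$. Note that $\lambda(-s)=\pm\lambda(s)$, and that $\lambda^2$ is a product of $m$ factors $s^2+x_k$ with $x_k\ge0$.

**Lemma 4.** Suppose Assumption 1 holds.

(i) For $s\in\mathbb C_{\ge0}$ with $\lambda(s)\ne0$, and for $|x|\le1$,
$$|d|^2-|c|^2\ge E^{-1},\qquad |T[x]|\le\|W\|,\qquad |T[x]-W|\le2E.\tag{6}$$

(ii) The function $\varepsilon=a-cW=(c\psi+d)^{-1}$ is divisible by $\lambda$, and $dW-b=\varepsilon\psi$.

(iii) For $s\in\mathbb C_{\ge0}$, the second entry of $M(s)(x,1)^\top$ is nonzero in each of the following cases:

- $|x|<1$;
- $x=\psi(s)$;
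- $|x|=1$ and $|s|<\omega_*$, for some $\omega_*$ with $|\psi(\iota\omega_*)|=1$.

In particular, $\lambda d$ has degree $m$ and no zeros in $\mathbb C_{\ge0}$.

*Proof.* (i) For $\Delta(\rho_0)$, the quantity $|d|^2-|c|^2$ equals $1/\rho_0$. By (5), right multiplication by a section does not decrease it. Right multiplication by $\Delta(\rho)$, with $\rho\le1$, changes it to
$$|d|^2/\rho-\rho|c|^2\ge(|d|^2-|c|^2)/\rho.$$
This proves the first inequality. Every factor after $\Delta(\rho_0)$ maps the closed unit disc into itself, which proves the second. The image of that disc under $T(s)$ is a disc of radius $(|d|^2-|c|^2)^{-1}\le E$ containing $W(s)$, which proves the third.

(ii) The identities state that $T^{-1}(W,1)^\top=\varepsilon\,(\psi,1)^\top$, which follows from $W=T[\psi]$. Apply the inverse factors one at a time. By Lemma 3, each elementary factor contributes to $\varepsilon$ a scalar factor that is analytic on $\mathbb C_0$ and vanishes at its point $\zeta$.

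(iii) By (6) and continuity, the modulus of the first entry is at most $\|W\|$ times that of the second. It therefore suffices to show that the vector is nonzero. Only the zeros of $\lambda$ need attention, so let $s$ be imaginary.

Apply the factors of $M(s)$ from right to left. Call a value *regular* at a given stage if it lies in the open unit disc or equals the value at $s$ of the remainder of that stage. The factors $\Delta(\rho_i)$ with $i\ge1$, and the elementary factors with $\zeta\ne s$, are invertible and preserve regularity. An elementary factor with $\zeta=s$ equals $\kappa vv^*J$. It annihilates $(x,1)^\top$ only for $x=\beta$, which is not regular because $\varphi(\zeta)\ne\beta$. It sends every other value to $\beta$, which is regular at the next stage. Since $\Delta(\rho_0)$ is invertible, the first two cases follow.

In the third case, let $k\ge0$ be the smallest index such that $\rho_i=1$ for all $k<i\le j$. For these $i$ we have $\psi_{i-1}=\Theta_i[\psi_i]$. By descending induction $|\psi_{i-1}(\iota\omega_*)|=1$, and so $\omega_i\ge\omega_*>|s|$. These sections are thus invertible at $s$ and keep $x$ on the unit circle. If $k=0$ we are done. Otherwise $\rho_k<1$, so the next factor makes the value regular.

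The last statement is the case $x=0$, together with $d(\infty)\ne0$. ∎

We can now prove the existence result.

**Theorem 5.** Suppose Assumption 1 holds, and let $\delta>0$. There is a nonempty open family of admissible sets $\mathcal F$ of $\nu$ frequencies for which $W_{\mathcal F}$ is stable and
$$\|W_{\mathcal F}\|<\|W\|+\delta,\qquad \|W-W_{\mathcal F}\|<2E_\nu+\delta.\tag{7}$$
For system (1), the matrix $\Upsilon\Pi$ is then invertible and the two-sided model (3) is asymptotically stable.

*Proof.* By Lemmas 1 and 2, it suffices to find $p,q$ as in Lemma 2 such that $p/q$ satisfies (7).

*Case $m=\nu$.* Take $p=\lambda b$ and $q=\lambda d$. Then $\deg p<\deg q=\nu$, and $q$ has no zeros in $\mathbb C_{\ge0}$. A common zero of $p$ and $q$ would be a zero of $\det M$, hence imaginary, so there is none. By Lemma 4(ii), $\lambda^2$ divides $qW-p=\lambda\varepsilon\psi$. The bounds follow from (6) with $x=0$.

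*Case $m=\nu-1$.* We terminate the cascade with a first-order interpolant of $\psi$.

The image of the open right half-plane under $\psi$ meets $\mathbb R$ in a nonempty bounded open set. Let $w\neq0$ be a point of largest modulus in the closure of that set. We assume $w>0$. Otherwise, construct the interpolant below for $-\psi$ and change its sign.

The function $\operatorname{Im}\psi(\iota\omega)$ is not identically zero, since otherwise $\psi$ would be constant. Hence the Nyquist curve of $\psi$ meets $\mathbb R$ finitely many times. By the argument principle, it winds clockwise at least once around the real points just below $w$, and it has winding number zero around those just above $w$. It therefore crosses $\mathbb R$ downwards at $w$. By conjugate symmetry there is $\omega_*\ge0$ such that $\psi(\iota\omega_*)=w$ and $\operatorname{Im}\psi(\iota\omega)<0$ for $\omega$ slightly larger than $\omega_*$.

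For such $\omega$, write $1/\psi(\iota\omega)=h_0+\iota h_1$, where $h_0,h_1>0$, and put
$$h(s)=h_0+h_1s/\omega,\qquad \chi=1/h,\qquad (p,q)^\top=M\,(1,h)^\top.$$
Then $p/q=T[\chi]$ and $\deg p<\deg q=\nu$. Take $\omega$ close enough to $\omega_*$ that $|\psi(\iota\omega)|<1$ and $\lambda(\iota\omega)\ne0$. Then
$$qW-p=\lambda\varepsilon\,(h\psi-1)$$
is divisible by $\lambda^2(s^2+\omega^2)$.

Let $s\in\mathbb C_{\ge0}$. If $|s|\ge\omega$, then $|h(s)|^2\ge h_0^2+h_1^2>1$. By Lemma 4, $q(s)\ne0$ and $p/q$ obeys the last two bounds in (6) at $s$.

If $|s|\le\omega$, then $|h(s)-h_0|\le h_1$. Thus $\chi(s)\to w$ uniformly on this half-disc as $\omega\downarrow\omega_*$. By Lemma 4(iii), the second entry of $M(s)(w,1)^\top$ is nonzero at the zeros of $\lambda$ with $|s|\le\omega_*$. Indeed, the first case applies if $w<1$. If $w=1$, the third applies for $|s|<\omega_*$ and the second for $s=\pm\iota\omega_*$. Away from the zeros of $\lambda$, that entry is nonzero by (6). It is therefore bounded away from zero on a half-disc of radius slightly larger than $\omega_*$. Hence, for $\omega$ close to $\omega_*$, the polynomial $q$ has no zeros with $|s|\le\omega$ in $\mathbb C_{\ge0}$, and $p/q$ is uniformly close to $T[w]$ there.

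Thus $q$ has no zeros in $\mathbb C_{\ge0}$ and (7) holds. Coprimality follows as in the first case. ∎

**Remark 1.** Algorithm 1 needs no state-space model. The remainders on the axis are Möbius transforms of $W(\iota\omega)$, and $\kappa$ is the reciprocal of the group delay of the remainder at its peak. Locating the peaks does require the whole frequency response. Each positive $\omega_i$ gives two nearby frequencies, of which one can be assigned to $S$ and the other to $Q$. Since (3) depends continuously on $C\Pi$, $\Upsilon B$ and $\Upsilon\Pi$, stability and (7) persist for all sufficiently accurate estimates of these matrices, such as those sought in [1]. We do not quantify the required accuracy.

**Remark 2.** The frequencies must depend on the system. Fix $\mathcal F$ and an unstable, real, strictly proper function $r$ of degree $\nu$ with no imaginary poles. Choose the real polynomial $p$ of degree below $2\nu$ for which $W=p/(s+1)^{2\nu}$ agrees with $r$ on $\pm\iota\mathcal F$. Then $W$ is stable, but $W_{\mathcal F}=r$.

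Passivity can be preserved by a Cayley transform.

**Corollary 6.** Suppose Assumption 1 holds, $D>0$, and $D+\operatorname{Re}W>0$ on $\mathbb C_0$. Then there is an admissible set $\mathcal F$ of $\nu$ frequencies such that $W_{\mathcal F}$ is stable and $D+\operatorname{Re}W_{\mathcal F}>0$ on $\mathbb C_0$.

*Proof.* The function $f=W/(2D+W)$ belongs to $\mathcal A$, has the same degree as $W$, and satisfies $\|f\|<1$. Theorem 5 gives a stable $f_{\mathcal F}$ with $\|f_{\mathcal F}\|<1$. Then $W_{\mathcal F}=2Df_{\mathcal F}/(1-f_{\mathcal F})$ has the required properties. ∎

### 3.1. Geometric Convergence

Individual factors $\rho_i$ may equal one, so it is not evident that $E_\nu$ decays. We prove that it does under the following assumption. Every function in $\mathcal A$ satisfies it for some $\mathcal P$ and $K$.

**Assumption 2.** $\mathcal P\subset\mathbb C_{<0}$ is a compact Jordan region, symmetric about the real axis. The function $W$ is analytic outside $\mathcal P$, and $|W|\le K$ there.

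For example, if $\mathcal P$ contains the $\eta$-neighbourhood of the numerical range of $A$, one can take $K=\|B\|_2\|C\|_2/\eta$, whatever the order $n$.

Let $\Omega$ be the complement of $\mathcal P\cup(-\mathcal P)$ in the Riemann sphere, and let $g$ be its Green function with pole at infinity. Define
$$\theta=\exp\Big(-2\min_{\omega\in\mathbb R}g(\iota\omega)\Big)\in(0,1).\tag{8}$$
Below, $c_0,c_1,\dots$ are positive constants that depend only on $\mathcal P$.

**Lemma 7.** Let $U$ be analytic on $\Omega$, with $U(\infty)=1$ and $|U|\le e^\Lambda$. Then its zeros $z_k$, counted with multiplicity, satisfy $\sum_k g(z_k)\le\Lambda$. Moreover,
$$-\int_0^\infty\log|U(\iota\omega)U(-\iota\omega)|\,d\omega\le c_1\Lambda.\tag{9}$$

*Proof.* Let $g(\cdot,z)$ be the Green function with pole at $z$. For any finite list of zeros, the maximum principle gives $\log|U|+\sum_k g(\cdot,z_k)\le\Lambda$. Evaluating at infinity and using the symmetry of the Green function proves the first claim.

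Fix a connected neighbourhood $\Omega_1$ of $\mathbb C_0\cup\{\infty\}$ with compact closure in $\Omega$, and a point $s_0\in\mathcal P$. By the first claim, $U$ has $N\le c_2\Lambda$ zeros $z_1,\dots,z_N$ in $\Omega_1$. Put
$$U_1(s)=U(s)\prod_{k=1}^N\frac{s-s_0}{s-z_k}.$$
Near $\partial\Omega$, each factor in the product is bounded by a constant depending only on $\mathcal P$. Hence $|U_1|\le e^{c_3\Lambda}$ on $\Omega$.

The function $c_3\Lambda-\log|U_1|$ is nonnegative and harmonic on $\Omega_1$, and it equals $c_3\Lambda$ at infinity. By Harnack's inequality, $|\log|U_1||\le c_4\Lambda$ on a fixed smaller neighbourhood of the extended axis. Expand $\log|U_1|$ at infinity in the coordinate $1/s$. The constant term is zero, and the linear terms at $\pm\iota\omega$ cancel. Therefore
$$\big|\log|U_1(\iota\omega)U_1(-\iota\omega)|\big|\le\frac{c_5\Lambda}{1+\omega^2}.$$
Finally, each removed zero contributes to the left side of (9) the amount
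$$\int_0^\infty\log\left|\frac{\omega^2+s_0^2}{\omega^2+z_k^2}\right|d\omega=\pi\big(|\operatorname{Re}s_0|-|\operatorname{Re}z_k|\big)\le\pi|\operatorname{Re}s_0|.$$
Summing proves (9). ∎

**Theorem 8.** Suppose Assumptions 1 and 2 hold. Then
$$E_\nu\le c_0K\nu\theta^\nu,$$
where $c_0$ and $\theta$ depend only on $\mathcal P$. Consequently, there is an admissible set $\mathcal F$ of $\nu$ frequencies for which $W_{\mathcal F}$ is stable and
$$\|W-W_{\mathcal F}\|\le3c_0K\nu\theta^\nu.$$

*Proof.* The second statement follows from the first and Theorem 5 with $\delta=E_\nu$. Since $E_\nu$ scales linearly with $W$, we may assume $K=1$, so that $E\le\|W\|\le1$. The case $m=0$ occurs only for $\nu=1$ and is trivial, so let $m\ge1$.

By Lemma 4(ii), $\varepsilon=a-cW$ is analytic outside $\mathcal P$. Hence
$$H(s)=\varepsilon(s)\varepsilon(-s)$$
is even and analytic on $\Omega$. It has at least $2m$ zeros on $\mathbb C_0$, and $H(\infty)=E$. We bound $H$ on $\Omega$, so that these zeros force $E$ to be small.

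*Step 1: reflection.* On the axis, (6) gives $|b|\le|d|$, $|c|\le|d|$ and $|d|\ge1$. Thus $|a|=|1+bc|/|d|\le2|d|$ there.

Recall that $\lambda(-s)=\pm\lambda(s)$, and that $\lambda d$ has degree $m$ and no zeros in $\mathbb C_{\ge0}$. The ratios $a(s)/d(-s)$ and $c(s)/d(-s)$ are therefore analytic and bounded on the closed left half-plane. Since $d$ is real, the maximum principle bounds them by $2$ and $1$, respectively. It follows that
$$|\varepsilon(s)|\le3|d(-s)|,\qquad s\in\mathbb C_{<0}\setminus\mathcal P.$$
At the reflected point we use the other expression, $\varepsilon=(c\psi+d)^{-1}$. With $\mu=c/d$, the factor $d(-s)$ cancels and we obtain
$$|H(s)|\le\frac{3}{1-|\mu(-s)|},\qquad s\in\mathbb C_{<0}\setminus\mathcal P.\tag{10}$$

*Step 2: keeping $\mu$ away from the unit circle.* The function $\tau=1/(\sqrt E\,d)$ is the ratio of the monic polynomials $\lambda$ and $\sqrt E\lambda d$. The zeros of $\lambda$ sum to zero, so
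$$\tau(s)=1-\gamma/s+O(s^{-2}),$$
where $-\gamma<0$ is the sum of the zeros of $\lambda d$. By (6),
$$|\tau|^2+|\mu|^2\le1\quad\text{on }\mathbb C_{\ge0}.$$

Thus $(1+\tau)/(1-\tau)$ is positive real, with polar part $2s/\gamma$ at infinity. Removing that part leaves a positive real function. At the point $t=1+\gamma$ we therefore have $(1+\tau)/(1-\tau)\ge2$. Hence $\tau(t)\ge1/3$ and $|\mu(t)|\le\sqrt8/3$.

Apply Harnack's inequality in the right half-plane to the positive harmonic functions $1-\operatorname{Re}(e^{\iota\vartheta}\mu)$, $\vartheta\in\mathbb R$. Passing from $t$ to $1$ loses at most a factor $t$. Passing from $1$ to the compact set $-\mathcal P$ loses at most a constant. Hence $1-|\mu|\ge c_6/(1+\gamma)$ on $-\mathcal P$. By (10), evenness and the maximum principle,
$$|H|\le c_7(1+\gamma)\quad\text{on }\Omega.\tag{11}$$

*Step 3: the Bode integral.* We have $\varepsilon/\sqrt E=\tau/(1+\mu\psi)$, and both $\mu$ and $\psi$ vanish at infinity. Therefore
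$$\varepsilon(s)/\sqrt E=1-\gamma/s+O(s^{-2}).$$
This function is analytic on $\mathbb C_{\ge0}$ and has no zeros in the open right half-plane. Integrate its logarithm around a large half-disc, indented at the finitely many imaginary zeros. This gives Bode's identity
$$-\int_0^\infty\log\frac{|\varepsilon(\iota\omega)|^2}{E}\,d\omega=\pi\gamma.\tag{12}$$

By (11), Lemma 7 applies to $U=H/E$ with
$$\Lambda=\log\frac{c_7(1+\gamma)}{E}\ge0.$$
On the axis $U=|\varepsilon|^2/E$, so (9) and (12) give $2\pi\gamma\le c_1\Lambda$. Consequently,
$$E=c_7(1+\gamma)e^{-\Lambda}\le c_8(1+\Lambda)e^{-\Lambda}.$$
The $2m$ imaginary zeros of $U$, with Lemma 7 and (8), give $\Lambda\ge m\log(1/\theta)$. Since $(1+\Lambda)e^{-\Lambda}$ is decreasing for $\Lambda\ge0$,
$$E\le c_8\big(1+m\log(1/\theta)\big)\theta^m.$$
The claim follows because $\nu-1\le m\le\nu$. ∎

In particular, every real irrational $W\in\mathcal A$ is the $H_\infty$ limit of a sequence of its stable imaginary-axis interpolants, one of each order.

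**Remark 3.** The rate can be explicit. For the oval $\mathcal P=\{s\in\mathbb C_{<0}:|s^2-\alpha^2|\le\varrho\alpha^2\}$, with $\alpha>0$ and $0<\varrho<1$,
$$g(s)=\tfrac12\log\frac{|s^2-\alpha^2|}{\varrho\alpha^2},\qquad\theta=\varrho.$$
On the other hand, $\theta$ is very close to one when $\mathcal P$ runs close to a long stretch of the axis, as it does for lightly damped wide-band systems.

**Remark 4.** No method converges faster than geometrically under Assumption 2. The region $\mathcal P$ contains a disc $\{|s+\alpha|\le\varrho|s-\alpha|\}$ for some $\alpha>0$ and $0<\varrho<1$. The function
$$W(s)=\frac K2\varrho^{\nu+1}\left[\Big(\frac{s-\alpha}{s+\alpha}\Big)^{\nu+1}-1\right]$$
satisfies the assumption, and its $\nu+1$ Hankel singular values all equal $K\varrho^{\nu+1}/2$. This number is a lower bound for the error of every stable model of order $\nu$ [15]. For fixed $\mathcal P$, the order $O(\log(K/\epsilon))$ at which Theorem 8 guarantees accuracy $\epsilon$ is therefore optimal in the worst case, up to a constant factor.

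## 4. Numerical Example

Consider $W(s)=s/(s+1)^3$ and $\nu=2$. Let $x_1,x_2$ be the squares of the two frequencies. The interpolant is
$$\frac{s+x_1x_2}{(3+x_1x_2)s^2+(3+3x_1x_2-x_1-x_2)s+1+3x_1x_2}.$$
The frequencies $0.1$ and $2$, one on each side of the peak, give the unstable denominator $3.04s^2-0.89s+1.12$.

Algorithm 1 gives
$$\rho_0=\frac{2}{3\sqrt3},\qquad \omega_1=\frac1{\sqrt2},\qquad \psi_1(s)=-\frac{28}{13s+28},\qquad E_2=\frac17.$$
As both frequencies approach $\omega_1$, the two-sided model tends to the stable function
$$T[0]=\frac{4s+1}{13s^2+11s+7},$$
whose error is
$$W-T[0]=-\frac{(2s^2+1)^2}{(s+1)^3(13s^2+11s+7)}.$$
The norm of this error is $1/7$, attained at $s=0$. The guaranteed bound is $2E_2=2/7$.

## Conclusions

For single-input single-output systems, the choice of frequencies alone can make two-sided moment matching on the imaginary axis well defined and stable at every order. The same choice gives a computable $H_\infty$ error bound. For transfer functions that are analytic and bounded outside a fixed region of the left half-plane, that bound decays geometrically and independently of the order of the system.

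The rate is a worst-case rate over this class. We have not proved that stable imaginary-axis models can come within an absolute constant of the best model of the same order for each individual system. That question, the sensitivity of the selection rule to noise, and the multivariable case are left open.
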